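\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\ARz}{\mathrm{AR}_\zeta}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\artanh}{\operatorname{artanh}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ep}{\varepsilon}
\newcommand{\head}[1]{\bigskip\begin{center}#1\end{center}}
\newcommand{\sub}[1]{\bigskip\noindent{\it #1}\par\smallskip}
\newcommand{\stm}[1]{\medskip\noindent{\sc #1.}\ }
\newcommand{\pf}{\smallskip\noindent{\it Proof.}\ }
\newcommand{\epf}{\hfill$\square$\par\medskip}
\newcommand{\hind}{\par\smallskip\noindent\hangindent=2pc\hangafter=1 }
\begin{document}

\title{SUBSET AUTOREGRESSION WITH MANY LONG LAGS: THE SHARP RATE OF NORMAL APPROXIMATION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
A Gaussian subset autoregression with $m$ free partial autocorrelations, the last at lag $p$, is fitted to $n$ observations by exact maximum likelihood.
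For summable partial autocorrelations, the law of the estimate is shown to be within $Cm/\sqrt{n-p}$ of a normal law in total variation, wherever the lags are placed.
This rate cannot be improved.
The bound holds for all $n$, $p$ and $m$ when the search is confined to an $\ell_1$ ball, and for the unconstrained estimate when $m^2\log(m+1)\le c(n-p)$.

\head{1. INTRODUCTION}

A stationary Gaussian series with mean zero is determined by its variance $\gamma_0$ and its partial autocorrelations $\zeta_1,\zeta_2,\ldots$, which vary freely in $(-1,1)$ (Barndorff-Nielsen and Schou, 1973).
The model $\ARz(i_1,\ldots,i_m)$ of McLeod and Zhang (2006) sets $\zeta_k=0$ outside $S=\{i_1<\cdots<i_m\}$.
It is an autoregression of order $p=i_m$ with $m$ free coefficients.
Their Theorem 1 states that, for a fixed model, the maximum likelihood estimate is consistent and $\sqrt n(\hat\zeta-\zeta)$ tends in law to ${\cal N}(0,{\cal I}_\zeta^{-1})$, where ${\cal I}_\zeta$ is the limiting information per observation.
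The model is intended, however, for large $m$ and $p$.
Their sunspot example has $m=70$ and $n=2820$, with lags searched up to 300, and a limit with $S$ fixed says little about such a fit.

For full autoregressions of growing order, Berk (1974) and Lewis and Reinsel (1985) obtained normal limits for functionals of the least squares fit when $p^3/n\to0$.
Jirak (2012) treated the largest Yule--Walker error for orders growing like a power of $n$.
These results restrict the order rather than the number of parameters.
Chong and Mies (2025) proved asymptotic normality of a root of the exact likelihood equation for Gaussian arrays.
Their parameter has fixed dimension, and they approximate the information by a spectral integral, which is not valid here when $p$ is proportional to $n$.
For independent observations, Portnoy (1988) studied exponential families of growing dimension, and Anastasiou and Gaunt (2021) gave Wasserstein bounds for maximum likelihood estimates.
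A bias that grows with the number of coefficients appears in the fixed-order expansions of Shaman and Stine (1988).
Mikusheva and S\o lvsten (2023) showed that such a bias can invalidate least squares inference with many regressors.

In this paper the lags may lie anywhere below $n$ and their number may grow.
The error of the normal approximation to the whole vector $\hat\zeta$ is found in total variation, with matching upper and lower bounds.
To our knowledge these bounds are new even for the full model $m=p$, in the case of the upper bound, and for any growing subset model.
The results are stated in \S2.2, illustrated in \S3 and proved in the appendices.

\head{2. MODEL FITTING}

\sub{2.1 Exact likelihood and information}

Let $z=(z_0,\ldots,z_{n-1})'$ have covariance matrix $\Gamma$, and let $p<n$.
As in the proof of McLeod and Zhang (2006), the mean is taken to be known and zero.
Up to a constant the loglikelihood is $\ell=-\frac12\log\det\Gamma-\frac12z'\Gamma^{-1}z$.
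For $0<K\le\infty$ put
\[
{\cal D}(K)=\Big\{\zeta\in(-1,1)^S:\ \sum_{k\in S}|\artanh\zeta_k|\le K\Big\},
\]
so that ${\cal D}(\infty)$ is the whole admissible cube.
We assume that the true $\zeta$ lies in ${\cal D}(K)$ for some finite $K$.
This covers every fixed model.
By the theorem of Baxter (1961), it is the counterpart of the usual assumption of summable autocovariances and a positive spectral density.

Fix $K_1$ with $K<K_1\le\infty$, and let $\hat\zeta$ be obtained by maximizing $\ell$ over $\gamma_0>0$ and $\zeta\in{\cal D}(K_1)$.
Set $\hat\zeta=0$ if there is no unique maximizer.
The choice $K_1=\infty$ gives the estimate of McLeod and Zhang.

Let ${\cal I}^{(j)}$ be the matrix ${\cal I}_\zeta$ of the truncated model $\ARz(i_1,\ldots,i_j)$, padded with zeros, and let $i_{m+1}=n$.
For $i_j\le t<i_{j+1}$, the law of $z_t$ given its predecessors is the same as in that truncated model.
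Its mean therefore contributes ${\cal I}^{(j)}$ to the information.
Its variance $\gamma_0\prod_{k\le t}(1-\zeta_k^2)$ contributes half the outer product of the gradient of its logarithm.
Summing over $t$ and eliminating $\gamma_0$ gives the exact information for $\zeta$,
\begin{equation}\label{info}
{\cal I}_n=\sum_{j=1}^m(i_{j+1}-i_j)\,{\cal I}^{(j)}
+\left(\frac{2\zeta_k\zeta_l\,\min(k,l)\{n-\max(k,l)\}}{n(1-\zeta_k^2)(1-\zeta_l^2)}\right)_{k,l\in S}.
\end{equation}
Klein, M\'elard and Zahaf (1998) give recursive algorithms for exact information matrices in more general models.

\sub{2.2 Large-sample distribution of the estimates}

Write $d_{TV}$ for the total variation distance.
The letters $c$ and $C$ denote positive constants that depend only on $K$ and $K_1$ and may change from line to line.

\stm{Theorem 1}
{\it Suppose that $K_1<\infty$, or that $K_1=\infty$ and $m^2\log(m+1)\le c(n-p)$.
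For every subset $S$ and every $\zeta\in{\cal D}(K)$, the likelihood has a unique maximizer with probability at least $1-Cm^2/(n-p)$, and}
\[
d_{TV}\big(\hat\zeta,\ {\cal N}(\zeta,{\cal I}_n^{-1})\big)\le \frac{Cm}{\sqrt{n-p}}.
\]

The proof, in Appendix A, also shows that ${\cal I}_n$ lies between two constant multiples of $\mathrm{diag}(n-k)_{k\in S}$.
Letting $n\to\infty$ bounds the eigenvalues of ${\cal I}_\zeta$ and of its truncations.
Then (\ref{info}) shows that ${\cal I}_n-n{\cal I}_\zeta$ has operator norm at most $Cp$.
By Pinsker's inequality, for $p\le n/2$ and under the conditions of Theorem 1,
\[
d_{TV}\big(\sqrt n(\hat\zeta-\zeta),\ {\cal N}(0,{\cal I}_\zeta^{-1})\big)\le C\Big(\frac m{\sqrt n}+\frac{p\sqrt m}{n}\Big).
\]
With $S$ fixed, this contains the theorem of McLeod and Zhang and adds the rate $n^{-1/2}$.

Let ${\cal E}(n,p,m)$ be the supremum of the distance in Theorem 1 over all subsets with largest lag $p$ and at most $m$ lags, and over all $\zeta\in{\cal D}(K)$.

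\stm{Theorem 2}
{\it Let $K<K_1\le\infty$. There is a constant $m_0$, depending only on $K$ and $K_1$, such that for $m_0\le m\le p<n$,
\[
{\cal E}(n,p,m)\ge c\min\Big\{1,\frac m{\sqrt{n-p}}\Big\}.
\]
Also, for every $m$, ${\cal E}(n,p,m)$ is bounded away from zero when $n-p$ is bounded.}

\medskip
This is proved in Appendix B.
For $K_1<\infty$ the two theorems show that
\[
{\cal E}(n,p,m)\to0\quad\mbox{if and only if}\quad m^2/(n-p)\to0 .
\]
For the unconstrained estimate the same condition is necessary, and $m^2\log(m+1)=o(n-p)$ is sufficient.
In particular, for bounded $m$ the exact condition is $n-p\to\infty$, however slowly.

\head{3. ILLUSTRATIVE EXAMPLES}

\sub{3.1 One long lag}

For $\ARz(p)$ with $q=p/n$, eq.~(\ref{info}) gives
\[
\frac{{\cal I}_n}{n{\cal I}_\zeta}=(1-q)\Big(1+\frac{2q\zeta_p^2}{1-\zeta_p^2}\Big).
\]
At $q=1/4$ the ratio is $0.75$ for $\zeta_p=0$ and about $1.42$ for $\zeta_p=0.8$.
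The estimate is still asymptotically normal, but the fixed-model standard error can be wrong in either direction.

\sub{3.2 A block of lags}

Let $S=\{p-m+1,\ldots,p\}$ with $m\le p/2$.
Let $\zeta_p=a>0$ and let the other parameters be zero.
Appendix B shows that the leading bias term of $\hat\zeta_p$ is
\[
a\sum_{j\in S,\,j<p}({\cal I}_n^{-1})_{jj}+O\{1/(n-p)\}.
\]
This is of order $m/(n-p)$, while the standard error is of order $(n-p)^{-1/2}$.
Thus the obstruction in Theorem 2 is already present in a single coordinate.

\head{4. CONCLUDING REMARKS}

The uniform accuracy of the normal approximation is governed by $m^2/(n-p)$.
One gap remains: for $K_1=\infty$ the upper bound has not been proved when $m^2$ lies between $c(n-p)/\log(m+1)$ and $n-p$.
The constants depend on $K$, so models approaching a unit root are not covered.

Several of the tools are borrowed.
The location of the maximum follows the entropy method of Birg\'e and Massart (1993) and Wong and Shen (1995).
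Lemma 4 is a covering bound for polynomial images, of the kind studied by Zhang and Kileel (2023).
The normal approximation combines Stein's equation with Gaussian integration by parts (Nourdin and Peccati, 2012), using a gradient bound that underlies the Gaussian inequality of Pisier (1986).
The steps special to this model are Lemmas 1--3.
They control the likelihood through the partial autocorrelations, with constants free of the lags.

\head{APPENDIX A: PROOF OF THEOREM 1}

\sub{A.1 The prediction error filter}

True values carry an asterisk, and by scale invariance we take $\gamma_0^*=1$.
The Euclidean norm of any vector, matrix or array is $|\cdot|$, the operator norm is $\|\cdot\|$, and the $L^q$ norm of a random quantity is $\|\cdot\|_q$.
Put $\theta_0=\frac12\log\gamma_0$, $\theta_k=\artanh\zeta_k$, $S_0=S\cup\{0\}$ and
\[
N=n-p,\quad d=m+1,\quad \kappa=\sqrt{d/N},\quad \ep=d/\sqrt N=\kappa\sqrt d,\quad
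|v|_n^2=\sum_{k\in S_0}(n-k)|v_k|^2 .
\]
Then $|v|_1=\sum|v_k|\le\kappa|v|_n$.
We may assume that $\ep$ is below a small constant, since otherwise Theorem 1 is trivial.

Let $R_kg(w)=w^kg(1/w)$, and let $B$ be the backshift operator.
By the Durbin--Levinson recursion, the standardized one-step prediction errors are $(Wz)_t=\varphi_t(B)z_t$, where
\[
\varphi_t=e^{-\theta_tR_t}\cdots e^{-\theta_0R_0}1,\qquad e^{-\theta R}=\cosh\theta-R\sinh\theta .
\]
The matrix $W$ is lower triangular, $\Gamma^{-1}=W'W$, and $\log W_{tt}=-\theta_0+\sum_{1\le k\le t}\log\cosh\theta_k$.
The spectral density, relative to the uniform probability on the circle, is $|\varphi_p|^{-2}$.
For real $\theta$,
\begin{equation}\label{ratio}
e^{-|\theta_k|}\le|\varphi_k(w)/\varphi_{k-1}(w)|\le e^{|\theta_k|}\qquad(|w|=1).
\end{equation}
So the eigenvalues of $\Gamma$ lie between $e^{-2|\theta|_1}$ and $e^{2|\theta|_1}$.

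\stm{Lemma 1}
{\it Let $\partial_k=\partial/\partial\theta_k$. For complex $\theta$, $v$ and $(M_{jk})$ indexed by $S_0$, we have $\|W\|\le e^{|\theta|_1}$ and}
\[
\Big|\sum_kv_k\partial_kW\Big|\le e^{9|\theta|_1}|v|_n,\qquad
\Big|\sum_{j,k}\frac{M_{jk}\,\partial_j\partial_kW}{\sqrt{(n-j)(n-k)}}\Big|\le\sqrt2\,e^{9|\theta|_1}\|M\|\,\ep .
\]

\pf
Expanding the product gives $\varphi_t=\sum_Ac_{A,t}w^{a(A)}$.
Here $A$ runs over the subsets of $S_0\cap[0,t]$, and $a(A)$ is the alternating sum of the elements of $A$, starting from the largest.
Moreover $|c_{A,t}|\le c_A=\prod_{k\in A}\sinh|\theta_k|\prod_{k\in S_0\setminus A}\cosh|\theta_k|$.
Each $A$ contributes to a single diagonal of $W$, so $\|W\|\le\sum c_A=e^{|\theta|_1}$.

The derivative $\partial_k\varphi_t$ vanishes for $k>t$.
For $k\le t$, differentiation changes the sign and replaces $a(A)$ by $a(A\triangle\{k\})$.
The points of $A$ and the gaps between them cut $[0,t]$ into at most $2\#A+1$ cells.
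On each cell $a(A\triangle\{k\})$ is a constant plus or minus $k$.
So $A$ contributes at most $c_A(2\#A+1)(\sum_{k\le t}|v_k|^2)^{1/2}$ to the norm of row $t$ of $\sum v_k\partial_kW$.

On a pair of distinct cells, $a(A\triangle\{j\}\triangle\{k\})$ is a constant $\pm j\pm k$.
Within one cell it is a constant $\pm|j-k|$.
Put $\kappa_t^2=\sum_{k\in S_0,k\le t}(n-k)^{-1}$.
A sum of $M_{jk}\{(n-j)(n-k)\}^{-1/2}w^{\pm j\pm k}$ over a pair of cells is at most $\|M\|\kappa_t^2$ on the unit circle, and hence so is the norm of its coefficients.
Replacing $j-k$ by $|j-k|$ costs at most a factor $\sqrt2$.
Finally, $\sum_Ac_A(2\#A+1)^2\le\sum_Ac_A9^{\#A}\le e^{9|\theta|_1}$ and $\sum_t\kappa_t^4\le\kappa^2\sum_t\kappa_t^2=\ep^2$.
Summing the squared row norms gives both bounds.
\epf

\sub{A.2 Separation of the models}

Let $y=(y_0,\ldots,y_{n-1})'$ be ${\cal N}(0,\Sigma)$, with $\Sigma$ positive definite but not necessarily Toeplitz.
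For $s\le t$, let $e_{st}$ be the residual of $y_t$ on $y_s,\ldots,y_{t-1}$, and $r_{st}$ the residual of $y_s$ on $y_{s+1},\ldots,y_t$, both scaled to unit variance.
The partial correlations are $\rho_{st}=Ee_{s+1,t}r_{s,t-1}$.
With $h=\artanh\rho_{st}$, the nonstationary lattice recursion (see D\'egerine and Lambert-Lacroix, 2003) is
\[
e_{st}=e_{s+1,t}\cosh h-r_{s,t-1}\sinh h,\qquad r_{st}=r_{s,t-1}\cosh h-e_{s+1,t}\sinh h .
\]
Bars denote the same linear forms in $y$, and the same partial correlations, computed from a second covariance matrix $\bar\Sigma$.
Define
\[
T(\Sigma,\bar\Sigma)=\sum_tE(\bar e_{0t}-e_{0t})^2+\sum_sE(\bar r_{s,n-1}-r_{s,n-1})^2,\qquad \alpha_{st}=E\,\bar e_{st}e_{st}.
\]

\stm{Lemma 2}
{\it Suppose that $|\artanh\bar\rho_{st}|\le\lambda_{t-s}$, and put $w_k=\exp(-\sum_{j>k}\lambda_j)$. Then $\sum_t(\alpha_{0t}-1)^2\le T$ and}
\[
\frac18\sum_t\min\Big\{1,\sum_{s<t}w_{t-s}^4(\rho_{st}-\bar\rho_{st})^2\Big\}\le T\le4\,\KL\{{\cal N}(0,\Sigma)\,\|\,{\cal N}(0,\bar\Sigma)\}.
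\]

\pf
Write $\bar e_{st}=\alpha_{st}e_{st}+f_{st}$ and $\bar r_{st}=\beta_{st}r_{st}+g_{st}$.
Here $\alpha_{st},\beta_{st}>0$, $f_{st}$ is in the span of $y_s,\ldots,y_{t-1}$, and $g_{st}$ is in the span of $y_{s+1},\ldots,y_t$.
Then $E(\bar e_{0t}-e_{0t})^2=(\alpha_{0t}-1)^2+Ef_{0t}^2$, which gives the first claim.
The Kullback--Leibler divergence equals $\frac12\sum_t(\alpha_{0t}^2-1-2\log\alpha_{0t}+Ef_{0t}^2)$.
Using $\log\alpha\le\alpha-1$ in both directions of time gives the upper bound.
This is the triangular transport argument of Talagrand (1996).

For the lower bound fix $s<t$ and let $h=\artanh\bar\rho_{st}$.
Let $\alpha,f,e$ carry the index $(s+1,t)$, let $\beta,g,r$ carry $(s,t-1)$, and let $\rho,\bar\rho$ carry $(s,t)$.
The recursion gives $\alpha_{st}=\alpha\sqrt{1-\rho^2}\cosh h$ and
\begin{align*}
f_{st}&=(f\cosh h-g\sinh h)+(\alpha\rho-\beta\bar\rho)\,r\cosh h,\\
g_{st}&=(g\cosh h-f\sinh h)+(\beta\rho-\alpha\bar\rho)\,e\cosh h .
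\end{align*}
Both $f$ and $g$ are orthogonal to $e$ and $r$. Therefore
\[
E(f_{st}^2+g_{st}^2)\ge e^{-2\lambda_{t-s}}E(f^2+g^2)+\tfrac12(\alpha+\beta)^2(\rho-\bar\rho)^2\cosh^2h .
\]
Iterating the formula for $\alpha_{st}$ shows that $\alpha\cosh h\ge\alpha_{st}\ge\alpha_{0t}w_{t-s}$.
Multiply the last display by $w_{t-s}^2$ and sum over $s<t$.
The terms in $f$ and $g$ telescope, leaving
\[
\sum_tEf_{0t}^2+\sum_sEg_{s,n-1}^2\ge\tfrac12\sum_t\alpha_{0t}^2\sum_{s<t}w_{t-s}^4(\rho_{st}-\bar\rho_{st})^2 .
\]
Add $\sum_t(\alpha_{0t}-1)^2$ to both sides, and distinguish $\alpha_{0t}\le1/2$ from $\alpha_{0t}>1/2$.
\epf

Let $\nu_k$ be the eigenvalues of $\Gamma_*\Gamma^{-1}$. The Bhattacharyya distance from the true law is
\[
b=b(\theta)=-\log E\exp\big[\tfrac12\{\ell(\theta)-\ell(\theta^*)\}\big]=\tfrac12\sum_k\log\cosh(\tfrac12\log\nu_k).
\]

\stm{Lemma 3}
{\it (a) If $b\le cN/d$, then $|\theta-\theta^*|_n^2\le Cb$.
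The same holds if $|\theta|_1\le K_2$, with $C$ depending also on $K_2$.

\noindent(b) For every $\theta$ and every integer $P$ with $1\le P\le N/2$,}
\[
P\min\Big\{1,\sum_{k>P}(\zeta_k-\zeta_k^*)^2\Big\}\le Cb .
\]

\pf
Let $Q={\cal N}(0,\Sigma)$ with $\Sigma=2(\Gamma^{-1}+\Gamma_*^{-1})^{-1}$.
Its density is the normalized geometric mean of the two model densities, so its divergences from these two laws add up to $2b$.

(a) Apply Lemma 2 to $(\Sigma,\Gamma)$ and to $(\Sigma,\Gamma_*)$.
The weights in the second case are at least $e^{-K}$, and the ratio of the two values of $\alpha_{0t}$ is $W_{tt}/W_{tt}^*$.
With $w_k=\exp(-\sum_{j>k}|\theta_j|)$ we obtain
\begin{equation}\label{sep}
\sum_t\min\Big\{1,\sum_{1\le k\le t}w_k^4(\zeta_k-\zeta_k^*)^2\Big\}+\sum_t\min\Big\{1,\log^2\frac{W_{tt}}{W_{tt}^*}\Big\}\le Cb .
\end{equation}
If $|\theta|_1\le K_2$, the weights and minima can be removed at the cost of a constant.
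The first sum then gives $\sum_{k\in S}(n-k)(\theta_k-\theta_k^*)^2\le Cb$.
The formula for $W_{tt}$ gives $\theta_0^2\le2\log^2(W_{tt}/W^*_{tt})+C\sum_{1\le k\le t}(\theta_k-\theta_k^*)^2$, and summing over $t$ yields $n\theta_0^2\le Cb$.

Now let $b\le c_0N/d$, with $c_0$ small.
The last $N$ terms in (\ref{sep}) and the Cauchy--Schwarz inequality give $\sum_{k\in S}w_k^2|\zeta_k-\zeta_k^*|\le C\sqrt{c_0}$ and $|\log(W_{pp}/W^*_{pp})|\le1$.
If $\sum_{j>k}|\theta_j-\theta_j^*|\le1$, then $w_j\ge e^{-K-1}$ for $j\ge k$.
Hence $\sum_{j\ge k}|\zeta_j-\zeta_j^*|\le C\sqrt{c_0}$, and so $\sum_{j\ge k}|\theta_j-\theta_j^*|\le1$.
Downward induction gives $\sum_{k\in S}|\theta_k|\le K+1$, and the bound on $W_{pp}$ then gives $|\theta_0|\le C$.
The previous case applies.

(b) Let $a=\lfloor n/2\rfloor$.
Using the residuals of $z$ computed from $\Gamma$, define $y=Vz$ by $y_s=r_{s,a-1}$ for $s<a$ and $y_t=e_{at}$ for $t\ge a$.
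The matrix $\tilde\Gamma=V\Gamma V'$ has two identity blocks on its diagonal, so $\|\tilde\Gamma\|\le2$.
Its partial correlations are $\zeta_{t-s}$ for $s<a\le t$, because the variables between $s$ and $t$ span the same space in $y$ as in $z$.
The other partial correlations are zero.

Let $Oy$ list the $2n$ forward and backward residuals of $y$ that occur in $T$, computed from $\tilde\Gamma$.
Define $V_*$, $\tilde\Gamma_*$ and $O_*$ likewise from $\Gamma_*$.
Then $\|O_*\|^2=2\|\tilde\Gamma_*^{-1}\|\le C$. Put
\[
A=(O_*-O)V=O_*(V-V_*)-(OV-O_*V_*).
\]
We have $T(\tilde\Gamma,\tilde\Gamma_*)=|A\Gamma^{1/2}|^2$ and $\|A\Gamma^{1/2}\|\le C$.

The coordinates of $Vz$ and $OVz$ are successive forward or backward residuals of the whole sample or of one of its halves.
Compare them, and their starred versions, with the corresponding residuals computed from $\Sigma$.
Passing to a marginal does not increase a divergence, so the upper bound in Lemma 2 gives $E_Q|Az|^2\le Cb$.
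The eigenvalues of $\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$ are $2\nu_k/(1+\nu_k)$, and at most $Cb$ of them are below $1/2$.
Hence $|A\Gamma^{1/2}|^2\le2E_Q|Az|^2+Cb\le Cb$.

The lower bound in Lemma 2, with $\lambda_k=|\theta_k^*|$, now gives
\[
\sum_{t\ge a}\min\Big\{1,\sum_{t-a<k\le t}(\zeta_k-\zeta_k^*)^2\Big\}\le Cb .
\]
Each lag $k\in S$ with $k>P$ occurs in $\min(k,n-k,a,n-a)\ge P$ of the inner sums.
The claim follows, since $\min(1,s)\ge s/\max(1,s_1)$ for $0\le s\le s_1$.
\epf

Let ${\cal F}$ be the Fisher information matrix for $\xi=(\theta_0,\zeta)$ at the true value.
Near that value $b\sim(\xi-\xi^*)'{\cal F}(\xi-\xi^*)/8$, so Lemmas 1 and 3(a) give
\begin{equation}\label{fisher}
c|v|_n^2\le v'{\cal F}v\le C|v|_n^2 .
\end{equation}
The $\zeta$ block of ${\cal F}^{-1}$ is ${\cal I}_n^{-1}$, which proves the bounds on ${\cal I}_n$ quoted in \S2.2. Put
\[
u={\cal F}^{1/2}(\xi-\xi^*),\qquad {\cal B}=\{u\in\mathbb R^d:|u|\le r_0/\kappa\}.
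\]
The small constant $r_0$ depends only on $K$ and $K_1$ and is fixed in \S A.4.
On ${\cal B}$ we have $|\theta-\theta^*|_1\le Cr_0$, so ${\cal B}$ lies in the region searched.

\sub{A.3 Location of the maximum}

Three known results are needed.

(i) If $x$ is standard normal and $A$ is symmetric, then $|x'Ax-\tr A|\le2|A|\sqrt y+2\|A\|y$ with probability at least $1-2e^{-y}$.
This is the standard two-sided form of the bound of Laurent and Massart (2000).

(ii) Let a metric space $(\Theta,\varrho)$ have diameter at most $D$.
Suppose that, for $0<s\le1$, it is covered by $(e/s)^h$ balls of radius $sD$, where $h\ge1$.
Let the increments of a separable process on $\Theta$ exceed $\varrho\,(\sqrt y+\lambda y)$ with probability at most $2e^{-y}$.
Then for $y\ge1$ its oscillation is at most $CD\{\sqrt{h+y}+\lambda(h+y)\}$ with probability at least $1-e^{-y}$.
This is Theorem 3.5 of Dirksen (2015) combined with the entropy integral.

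(iii) Any $q\ge d$ real polynomials of degree at most $D$ in $d$ variables realize at most $(4eDq/d)^d$ sign vectors in $\{-1,1\}^q$ (Warren, 1968).

\stm{Lemma 4}
{\it Let $J$ matrices $\Gamma^{-1}$ of the model lie in a Euclidean ball of radius $R$, at mutual distances at least $\eta$, where $\eta\le R$. Then $\log J\le Cd\log(dR/\eta)$.}

\pf
Let $\sigma_a^2$ be the innovation variance.
The identity $\Gamma^{-1}=W'W$ expresses $\Gamma^{-1}$ as a polynomial of degree at most $2m+1$ in the $d$ variables $(\sigma_a^{-2},\zeta)$.
Centre the ball at the origin and append a coordinate equal to $R$.
Any two of the $J$ points then subtend an angle of at least $c\eta/R$, so a uniformly random hyperplane through the origin separates them with probability at least $c\eta/R$.
Hence some $q\le C(R/\eta)\log J+d$ hyperplanes, with $q\ge d$, strictly separate all pairs.
By (iii), $J\le(8eq)^d$, which implies the claim.
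\epf

\stm{Lemma 5}
{\it Let $s,\Lambda\ge2$ satisfy $d\log(d\Lambda s)\le cs$.
With probability at least $1-2e^{-s/4}$, we have $\ell(\theta)<\ell(\theta^*)$ for all $\theta$ with $s\le b(\theta)\le2s$ and $\|\Gamma^{-1}\|\le\Lambda$.}

\pf
On this set $|\Gamma^{-1}-\Gamma_*^{-1}|^2\le C\sum(\nu_k-1)^2\le C\Lambda^2s$.
Fix a small constant $\eta$.
By Lemma 4, if $c$ is small enough, the set splits into at most $e^{s/4}$ cells on which $\Gamma^{-1}$ has Euclidean diameter at most $\eta$.
By (i), (ii) and Lemma 4 again, the oscillation of $\ell-E\ell$ on a cell is at most $C\eta s\le s/2$, except with probability $e^{-s}$.
In each cell choose a point at which $E\ell$ is within 1 of its supremum.
By Markov's inequality, $\ell-\ell(\theta^*)\ge-s$ at that point with probability at most $e^{s/2-b}\le e^{-s/2}$.
A union bound over the cells finishes the proof.
\epf

Call $\theta$ {\it profiled\/} if $\theta_0$ maximizes $\ell$ for the given $\zeta$. This means that $z'\Gamma^{-1}z=n$.

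\stm{Lemma 6}
{\it Under the conditions of Theorem 1, with probability at least $1-C\ep^2$, every profiled $\theta$ outside ${\cal B}$ with $\zeta\in{\cal D}(K_1)$ has $\ell(\theta)<\ell(\theta^*)$.}

\pf
{\it The case $K_1<\infty$.}
Except with probability $2e^{-cn}$ we have $c\le|z|^2/n\le C$.
Then all profiled points lie in a fixed convex set $|\theta|_1\le K_2$.
On that set Jensen's inequality and Lemma 3(a) give $E\{\ell(\theta)-\ell(\theta^*)\}\le-2b\le-c|\theta-\theta^*|_n^2$.

By Lemma 1 and Cauchy's estimate, $\Gamma^{-1}$ is Lipschitz in $|\cdot|_n$ on this set.
The constant is $C$ for the Euclidean norm and $C\kappa$ for the operator norm.
Apply (i) and (ii) on the part where $|\theta-\theta^*|_n\le2D$, with $D\ge c/\kappa$, $h=Cd$, $\lambda=\kappa$ and $y=\eta D/\kappa$.
The oscillation of $\ell-E\ell$ is at most $C(\ep+\sqrt\eta)D^2$.
For small $\eta$ this is less than the loss in mean where $|\theta-\theta^*|_n\ge D$.
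Summing over dyadic $D$ bounds the exceptional probability by $Ce^{-c/\kappa^2}\le C\ep^2$.

\smallskip
{\it The case $K_1=\infty$.}
Let $P=\lceil C_1d^2\rceil$, with $C_1$ to be chosen.
We first show that, except with probability $CPe^{-cn/P}$,
\begin{equation}\label{rigid}
\sum_{t=P}^{n-1}\{g(B)z_t\}^2\ge cn|g|^2\quad\mbox{for all real polynomials $g$ of degree at most $P$,}
\end{equation}
where $|g|$ is the norm of the coefficients.
Extend $z$ by zeros.
The sum over all integers $t$ is the integral of $|g(e^{i\omega})|^2$ against $\sum_{|k|\le P}e^{ik\omega}\sum_tz_tz_{t+k}$, and its mean is at least $e^{-2K}(n-P)|g|^2$.
The terms with $t<P$ contribute at most $|g|^2\sup_\omega|\sum_{t<P}z_te^{it\omega}|^2$, and similarly for those with $t\ge n$.
This gives three trigonometric polynomials of degree at most $P$, the last two with mean at most $CP$.
At each $\omega$ they are quadratic forms in $z$, with operator norm at most $CP$ and Euclidean norm at most $C\sqrt{nP}$.
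By (i), each is within $\eta n$ of its mean except with probability $2e^{-cn/P}$, where $\eta$ is a small constant.
Bernstein's inequality for trigonometric polynomials reduces the suprema to $CP$ frequencies, and (\ref{rigid}) follows.

Next, on the event (\ref{rigid}), every profiled $\theta$ satisfies
\begin{equation}\label{apriori}
\log\|\Gamma^{-1}\|\le C(\log P+db/P),
\end{equation}
with $C$ independent of $C_1$.
To see this, suppose first that $b\le c_1P$, with $c_1$ small.
Lemma 3(b) then gives $\sigma:=\sum_{k>P}|\theta_k|\le K+C\sqrt{db/P}$.
Let $\Gamma_P$ be obtained by setting $\theta_k=0$ for $k>P$.
By (\ref{ratio}), $\Gamma\le e^{2\sigma}\Gamma_P$, and so
\[
n=z'\Gamma^{-1}z\ge e^{-2\sigma}\sum_{t\ge P}\{\varphi_P(B)z_t\}^2\ge ce^{-2\sigma}n|\varphi_P|^2 .
\]
Thus $\|\Gamma^{-1}\|\le\sup_{|w|=1}|\varphi_p(w)|^2\le CPe^{4\sigma}$, which gives (\ref{apriori}).

Suppose instead that $b>c_1P$, and use $\sup_{|w|=1}|\varphi_p(w)|\le2^mW_{pp}$.
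The triangular matrix $WW_*^{-1}$ has $N$ eigenvalues equal to $W_{pp}/W_{pp}^*$, and its squared singular values are the $\nu_k$.
Weyl's product inequality gives $2N\log(W_{pp}/W^*_{pp})\le4b+2N\log2$.
Hence $\log\|\Gamma^{-1}\|\le C(d+b/N)\le Cdb/P$, and (\ref{apriori}) holds again.

By Lemma 3(a), $b\ge cN/d$ outside ${\cal B}$.
Apply Lemma 5 for dyadic $s\ge cN/d$, with $\log\Lambda=C(\log P+2ds/P)$.
Then
\[
d\log(d\Lambda s)\le Cd\log(dPs)+Cs/C_1 .
\]
Choose $C_1$ large, and then the constant in $m^2\log(m+1)\le cN$ small.
The condition of Lemma 5 now holds for all these $s$, and $P\le N/2$.
The total exceptional probability is at most $Ce^{-cN/d}+CPe^{-cN/P}\le CP/N\le C\ep^2$.
\epf

\sub{A.4 The maximum over ${\cal B}$}

Let $x=W_*z$, which is standard normal.
Put $L=WW_*^{-1}$, $\Omega=L'L$ and $\Psi=\Omega^{-1}$.
Up to a constant,
\[
\ell(u)=\tfrac12\log\det\Omega(u)-\tfrac12x'\Omega(u)x,\qquad\Omega(0)=I .
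\]
Let $f(u)=-E\ell(u)$.
Subscripts on $L$, $\Omega$ and $f$ denote derivatives in $u$, and a vector subscript denotes a directional derivative.
The gradient and Laplacian in $u$ are $D$ and $\Delta$, and the gradient in $x$ is $\nabla$.
Transposes involve no conjugation.

\medskip\noindent{\it Bounds on derivatives.}
Say that an array $Z(u)$ has {\it size\/} $A$ if it is analytic, with $|Z|\le CA$, on a complex neighbourhood $|\xi-\xi^*|_1\le c$.
Cauchy's estimate in the coordinates $\xi_k$, together with (\ref{fisher}), gives two facts.
First, $DZ$ has size $\kappa A$.
Second, $|D^qZ(0)|\le CA(C\kappa q)^q$ for all $q$.
Only finitely many such neighbourhoods are used, and we take $r_0$ so small that they all contain the complex ball $|u|\le2r_0/\kappa$.

By Lemma 1, $\|\Omega\|$ and $\|\Psi\|$ are bounded on such a neighbourhood.
For any fixed matrix $X$ and vector $v$, the sizes are as follows:
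\begin{equation}\label{sizes}
\begin{array}{c|ccccc}
\mbox{array}&(\Omega_jX)_j&\Omega_v&(\Omega_j)_j&(\tr X\Omega_j)_j&\Delta\Omega\\ \hline
\mbox{size}&\kappa|X|&|v|&\sqrt d&|X|&\ep
\end{array}
\end{equation}
The first entry holds because $\Omega X$ has size $|X|$.
The second is Lemma 1, and the next two follow from it by summation and duality.
The same bounds hold for $L$.

For the last entry write $\Delta\Omega=(\Delta L)'L+L'\Delta L+2\sum_jL_j'L_j$.
By (\ref{fisher}) and Lemma 1, $\Delta L$ has size $\ep$.
Indeed, the change from $\theta$ to $\xi$ multiplies $M$ by bounded diagonal matrices and adds a first derivative in a direction with $|v|_n\le C\kappa$.
Also
\begin{equation}\label{cs}
\Big|\tr\Big(X'\sum_jL_j'L_j\Big)\Big|\le\Big(\sum_j|L_jX|^2\Big)^{1/2}\Big(\sum_j|L_j|^2\Big)^{1/2}\le C\ep|X| .
\end{equation}

Direct differentiation gives
\begin{align*}
f_{jkl}={}&-\tr(\Psi\Omega_j\Psi\Omega_k\Psi\Omega_l)+\tfrac12\tr\{(I-\Psi)\Omega_{jkl}\}\\
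&+\tfrac12\tr(\Psi\Omega_{jk}\Psi\Omega_l+\Psi\Omega_{jl}\Psi\Omega_k+\Psi\Omega_{kl}\Psi\Omega_j).
\end{align*}
For complex $|u|\le2r_0/\kappa$ we have $|I-\Psi|\le C/\kappa$, and we claim that
\begin{equation}\label{third}
\sum_{j,k}|f_{vjk}|^2\le C\kappa^2|v|^2,\qquad\Big|\sum_jf_{vjj}\Big|\le C\ep|v| .
\end{equation}
For the first bound, in each term containing an undifferentiated $\Omega_k$ or $\Omega_j$, sum over that index by the fourth entry of (\ref{sizes}).
Then use $\sum_j|\Omega_v\Psi\Omega_j|^2+\sum_j|\Omega_{vj}|^2\le C\kappa^2|v|^2$.
The remaining terms are covered by the sizes $\kappa|X|$ and $\kappa^2|X|$ of $(\tr X\Omega_{jk})$ and $(\tr X\Omega_{jkl})$.
For the second bound, use the Cauchy--Schwarz inequality as in (\ref{cs}), together with the sizes $\ep$ of $\Delta\Omega$ and $\kappa\ep$ of $D\Delta\Omega$.

If an array $Z(u)$ of $n\times n$ matrices has size $A$, then
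\begin{equation}\label{sup}
\Big\|\sup_{\cal B}|x'Zx-\tr Z|\Big\|_4+\Big\|\sup_{\cal B}|\nabla(x'Zx)|\Big\|_4\le CA,
\end{equation}
where the forms are taken entry by entry.
To see this, expand $Z$ in its Taylor series at zero.
The $L^4$ and $L^2$ norms of vector-valued Gaussian polynomials of degree at most two are equivalent.
So the term of order $q$ contributes at most $CA(r_0/\kappa)^q(C\kappa q)^q/q!$, which is summable for small $r_0$.

\medskip\noindent{\it The local estimate.}
Let $U=D\ell(0)$ and $H=-D^2\ell$.
Let $G(u)$ be the $n\times d$ matrix with columns $-\frac12\Omega_j(u)x$, and put $G_0=G(0)$.
Then $\nabla D\ell=2G'$ and $E|U|^2=d$.
Let $M(u)$ stand for any of the three matrices
\[
H(u),\qquad 2G(u)'G_0,\qquad 2G(u)'G(u).
\]
Each has $EM(0)=I$.
By (\ref{sizes}) and (\ref{third}), the derivative of $EM$ in a unit direction has Euclidean norm at most $C\kappa$ on ${\cal B}$.
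The random part of each is an array of quadratic forms whose matrices have size $\ep$.
Taking suprema over ${\cal B}$ and over the three choices, put
\[
\Xi=\sup|M-EM|,\qquad R=\ep+\kappa|U|+\Xi+\sup\{|\nabla M|+\kappa^{-1}|D(M-EM)|\}.
\]
By (\ref{sup}), $\|R\|_4\le C\ep$.

On the open set ${\cal G}=\{\Xi<r_0,\ \kappa|U|<r_0/4\}$ we have $|M(u)-I|\le C\kappa|u|+\Xi\le1/4$ throughout ${\cal B}$, provided $r_0$ is small.
So $\ell$ is strongly concave on ${\cal B}$ and has an interior maximizer $\hat u$, with $|\hat u|\le2|U|$.
Set $\hat u=0$ off ${\cal G}$.
By the implicit function theorem, on ${\cal G}$,
\[
\nabla\hat u=2H(\hat u)^{-1}G(\hat u)',\qquad \bar H\hat u=U,\qquad\mbox{where }\bar H=\int_0^1H(s\hat u)\,ds .
\]
In particular $\|\nabla\hat u\|\le C$ and $\|G_0\|\le C$.
Put $J=(\nabla\hat u)G_0=H(\hat u)^{-1}2G(\hat u)'G_0$.
Since $|DM|\le CR$, the matrices $\bar H-I$, $\bar H^{-1}-I$, $J-I$ and $J^{-1}-I$ have Euclidean norm at most $C\min(1,R)$ on ${\cal G}$.
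Their gradients in $x$ have norm at most $CR$.

Let $\chi$ be a product of piecewise linear functions of $\Xi$ and $\kappa|U|$, with values in $[0,1]$.
Take it equal to one when $\Xi\le r_0/3$ and $\kappa|U|\le r_0/12$, and equal to zero when $\Xi\ge2r_0/3$ or $\kappa|U|\ge r_0/6$.
Then $\chi$ is locally Lipschitz and supported in ${\cal G}$, $|\nabla\chi|\le CR$, and $\Pr(\chi<1)\le C\ep^2$.

For a vector field $w$ let $\delta(w)=x'w-\operatorname{div}w$, applied to matrices column by column.
For functions and fields in the Gaussian Sobolev space,
\[
E\,g\,\delta(w)=E\,w'\nabla g,\qquad E\,\delta(w)^2\le E|w|^2+E|\nabla w|^2
\]
(Nualart, 2006, \S1.3).
Note that $\delta(G_0)=U$.
Suppose a $d\times d$ field $Y$ is supported in ${\cal G}$ and satisfies $|Y|+|\nabla Y|\le CR$.
Since $\|G_0\|\le C$ on ${\cal G}$ and $|\Omega_v(0)|\le C|v|$, it follows that
\begin{equation}\label{div}
\|\delta(G_0Y)\|_2\le C\ep .
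\end{equation}

From now on take $Y=\chi(I-\bar H)$, which is symmetric.
Writing $G_{0j}$ for column $j$ of $G_0$,
\begin{equation}\label{YU}
\chi(\hat u-U)=\bar H^{-1}YU,\qquad YU=\delta(G_0Y)+\tau,\qquad\tau_l=\sum_jG_{0j}'\nabla Y_{jl}.
\end{equation}
In the chain rule for $\tau$, the term with $\nabla\chi$ is $O(R^2)$.
Replacing $J$ by $I$ also costs $O(R^2)$.
Thus $\tau=\chi\int_0^1q_s(s\hat u)\,ds+O(R^2)$, where
\[
q_s(u)_l=\tfrac12\sum_jx'\Omega_j(0)\Omega_{jl}(u)x-s\sum_j\frac{\partial H_{jl}(u)}{\partial u_j}.
\]
The matrices of these quadratic forms are derivatives of $\sum_j\Omega_j(0)\Omega_j(u)$ and of $\Delta\Omega$, both of which have size $\ep$.
By (\ref{sup}), $q_s-Eq_s$ is therefore uniformly $O(\kappa\ep)$ in $L^4$.

By (\ref{sizes}) and (\ref{third}), $|Eq_s(u)|\le C\ep$ for complex $|u|\le2r_0/\kappa$.
Cauchy's estimate then gives $|Eq_s(u)-Eq_s(0)|\le C\ep\kappa|u|$ on ${\cal B}$.
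Let $\beta=\int_0^1Eq_s(0)\,ds$.
Using the formula for $f_{jjl}$ and $\Delta\Psi=2\sum_j\Omega_j^2-\Delta\Omega$ at $u=0$, we obtain
\begin{equation}\label{bias}
\beta_l=\tfrac14\tr\{\Omega_l(0)\Delta\Psi(0)\},\qquad|\beta|\le C\ep,\qquad\|\tau-\chi\beta\|_2\le C\ep^2 .
\end{equation}
The vector $\beta$ is the first-order bias term of Cox and Snell (1968).
Equations (\ref{div})--(\ref{bias}) give
\begin{equation}\label{lin}
\|YU\|_2+\|\chi(\hat u-U)\|_2\le C\ep .
\end{equation}

\medskip\noindent{\it Normal approximation.}
Let $g:\mathbb R^d\to[0,1]$ be smooth with bounded derivatives, and let $\bar g$ be its mean under ${\cal N}(0,I)$.
Let $P_s$ be the Ornstein--Uhlenbeck semigroup, and put $\psi=\int_0^\infty DP_sg\,ds$.
Then $u'\psi-\operatorname{div}\psi=g-\bar g$.
Mehler's formula gives $|DP_sg|\le e^{-s}(1-e^{-2s})^{-1/2}$, so $|\psi|\le\pi/2$.
Since $(\nabla\hat u)G_0J^{-1}=I$, integration by parts yields
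\[
E\,\chi\{g(\hat u)-\bar g\}=E\,\psi(\hat u)'\{\chi\hat u-\delta(\chi G_0J^{-1})\}.
\]
Moreover
\[
\chi\hat u-\delta(\chi G_0J^{-1})=\chi(\hat u-U)+G_0'\nabla\chi-\delta\{G_0\chi(J^{-1}-I)\}.
\]
By (\ref{div}) and (\ref{lin}), the right side has $L^2$ norm at most $C\ep$.
Hence $d_{TV}\{\hat u,{\cal N}(0,I)\}\le C\ep$.

By Lemma 6, except with probability $C\ep^2$, the point $\xi^*+{\cal F}^{-1/2}\hat u$ is the unique maximizer over the whole region searched.
Taking its $\zeta$ coordinates proves Theorem 1.
\epf

\head{APPENDIX B: PROOF OF THEOREM 2}

We keep the notation of \S A.4 and assume at first that $\ep$ is small.
Lemma 6 is not used, so the argument applies to every $K_1$.

\medskip\noindent{\it An expansion.}
For a unit vector $v$ we show that
\begin{equation}\label{sine}
E\sin(v'\hat u)=e^{-1/2}v'\beta+O(\kappa+\ep^2).
\end{equation}
The variable $X=v'U$ is a centred Gaussian quadratic form with variance one.
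Its matrix has operator norm at most $C\kappa$, by (\ref{sizes}).
Expanding the logarithm of its characteristic function gives $Ee^{iX}=e^{-1/2}+O(\kappa)$.

On $\{\chi=1\}$ we have $\hat u=U+\chi(\hat u-U)$.
Taylor's formula with (\ref{YU}) and (\ref{lin}) therefore gives
\[
E\sin(v'\hat u)=E\sin X+E(v'YU\cos X)+O(\ep^2).
\]
By (\ref{bias}), $E(v'\tau\cos X)=e^{-1/2}v'\beta+O(\ep^2)$.
Integrating the other part of $YU$ by parts, and using $|2G_0'G_0-I|\le CR$,
\[
E\{\delta(G_0Yv)\cos X\}=-E(v'Yv\sin X)+O(\ep^2).
\]
Now $\Omega_{vv}$ has size $\kappa$, and $|Df_{vv}|\le C\kappa$ by (\ref{third}).
The chain rule and (\ref{sup}) give $\|\nabla(v'Yv)\|_2\le C(\kappa+\ep^2)$.
The Gaussian Poincar\'e inequality bounds the standard deviation of $v'Yv$ by the same amount.
Since $E\sin X=O(\kappa)$, we get $E(v'Yv\sin X)=O(\kappa+\ep^2)$, which proves (\ref{sine}).

\medskip\noindent{\it The bias in \S3.2.}
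Take the model of \S3.2 with $a=\tanh K$.
Write $\partial_k=\partial/\partial\xi_k$, and let ${\cal F}^{jk}$ be the entries of ${\cal F}^{-1}$, so that $\Delta=\sum{\cal F}^{jk}\partial_j\partial_k$.
All derivatives are taken at the true value.
Use the inner product $\frac12\tr(\Gamma_*^{-1}A_1\Gamma_*^{-1}A_2)$ on symmetric matrices.
By (\ref{bias}), ${\cal F}^{-1/2}\beta$ is the vector of coefficients of the projection of $-\frac12\Delta\Gamma$ on the matrices $\partial_k\Gamma$.

The matrices $\partial_0\Gamma$ and $\partial_p\Gamma$ are supported on diagonals that are multiples of $p$.
For $j\in S$ with $j<p$, the expansion in Lemma 1 shows that $\partial_j\Gamma^{-1}$ is supported on diagonals congruent to $\pm j$ modulo $p$.
Hence $\partial_j\Gamma$ is orthogonal to $\partial_0\Gamma$ and $\partial_p\Gamma$.
Further, $\partial_0\Gamma^{-1}$ and $\partial_p\Gamma^{-1}$ are supported on the diagonals $0$ and $\pm p$.
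So the coefficients $s_0,s_p$ in the projection of $\Delta\Gamma$ are found by matching the autocovariances at these two lags:
\[
\Delta\gamma_h=s_0\,\partial_0\gamma_h+s_p\,\partial_p\gamma_h\qquad(h=0,p).
\]

Here $\gamma_0=e^{2\theta_0}$, and the Durbin--Levinson recursion gives
\[
\gamma_p/\gamma_0=\zeta_p\prod_{j<p}(1-\zeta_j^2)+\sum_{j<p}\zeta_j\zeta_{p-j}+\cdots,
\]
where the omitted terms have degree at least three in $\zeta_1,\ldots,\zeta_{p-1}$ and do not involve $\zeta_p$.
The second sum vanishes, since every lag in $S$ exceeds $p/2$.
It follows that $s_0=2{\cal F}^{00}$ and $s_p=4{\cal F}^{0p}-2a\sum_{j\in S,j<p}{\cal F}^{jj}$. Therefore
\[
({\cal F}^{-1/2}\beta)_p=a\sum_{j\in S,\,j<p}{\cal F}^{jj}-2{\cal F}^{0p}.
\]
By (\ref{fisher}), ${\cal F}^{jj}\ge c/(N+m)\ge c/N$, while $|{\cal F}^{0p}|$ and ${\cal F}^{pp}$ are at most $C/N$.

Choose the unit vector $v$ for which $v'u=(\zeta_p-\zeta_p^*)/\sqrt{{\cal F}^{pp}}$.
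Then $v'\beta\ge c\ep$ once $m$ exceeds a constant.
Since $\kappa=\ep/\sqrt d$, eq.~(\ref{sine}) gives
\begin{equation}\label{low}
E\sin(v'\hat u)\ge c\ep
\end{equation}
when $m$ is large enough and $\ep$ is small enough.

\medskip\noindent{\it Passage to $\hat\zeta$.}
Let $t$ be the total variation distance in Theorem 1 for this model, and let $r_1<a$ be a small constant.
Under the approximating normal law, the squared distance from $\zeta^*$ in $|\cdot|_n$ has mean at most $Cd$.
So with probability at least $1-t-C\ep^2$ we have
\[
\chi=1,\qquad |U|\le r_1/\kappa,\qquad |\hat\zeta-\zeta^*|_n\le r_1/\kappa .
\]
On this event $\hat\zeta\ne0$, so $\hat\zeta$ is a true maximizer.
Let $\hat\theta_0$ be the corresponding scale parameter.

At the point $\xi=(0,\hat\zeta)$ we have $|D\ell|\le Cr_1/\kappa$.
Hence $n|e^{2\hat\theta_0}-1|=|\partial\ell/\partial\theta_0|\le Cr_1\sqrt n/\kappa$.
Since $\kappa\sqrt n\ge1$, this gives $\sqrt n|\hat\theta_0|\le Cr_1/\kappa$.
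For small $r_1$ the maximizer therefore lies in ${\cal B}$, where it must equal $\hat u$.
The sine has mean zero under a centred normal law, so $|E\sin(v'\hat u)|\le C(t+\ep^2)$.
With (\ref{low}), this proves $t\ge c\ep$.

Finally, let $m\ge m_0$ be arbitrary and let $N$ exceed a large constant.
Apply the result to the block with $\min(\lfloor m/2\rfloor,\lfloor c\sqrt N\rfloor)$ lags.
This gives the stated lower bound.
If instead $N$ is bounded, then (\ref{fisher}) shows that the normal law gives coordinate $p$ a variance of at least $c/N$.
It therefore puts probability bounded away from zero outside $(-1,1)$, where $\hat\zeta_p$ never falls.
This covers the remaining cases and the last assertion of the theorem.
\epf

\head{\sc REFERENCES}

\hind {\sc Anastasiou, A. and Gaunt, R.E.} (2021) Wasserstein distance error bounds for the multivariate normal approximation of the maximum likelihood estimator. {\it Electronic Journal of Statistics} 15, 5758--5810.

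\hind {\sc Barndorff-Nielsen, O. and Schou, G.} (1973) On the parametrization of autoregressive models by partial autocorrelations. {\it Journal of Multivariate Analysis} 3, 408--419.

\hind {\sc Baxter, G.} (1961) A convergence equivalence related to polynomials orthogonal on the unit circle. {\it Transactions of the American Mathematical Society} 99, 471--487.

\hind {\sc Berk, K.N.} (1974) Consistent autoregressive spectral estimates. {\it The Annals of Statistics} 2, 489--502.

\hind {\sc Birg\'e, L. and Massart, P.} (1993) Rates of convergence for minimum contrast estimators. {\it Probability Theory and Related Fields} 97, 113--150.

\hind {\sc Chong, C.H. and Mies, F.} (2025) Likelihood asymptotics of stationary Gaussian arrays. arXiv:2502.09229.

\hind {\sc Cox, D.R. and Snell, E.J.} (1968) A general definition of residuals. {\it Journal of the Royal Statistical Society} B 30, 248--275.

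\hind {\sc D\'egerine, S. and Lambert-Lacroix, S.} (2003) Characterization of the partial autocorrelation function of nonstationary time series. {\it Journal of Multivariate Analysis} 87, 46--59.

\hind {\sc Dirksen, S.} (2015) Tail bounds via generic chaining. {\it Electronic Journal of Probability} 20, no.~53.

\hind {\sc Jirak, M.} (2012) Simultaneous confidence bands for Yule--Walker estimators and order selection. {\it The Annals of Statistics} 40, 494--528.

\hind {\sc Klein, A., M\'elard, G. and Zahaf, T.} (1998) Computation of the exact information matrix of Gaussian dynamic regression time series models. {\it The Annals of Statistics} 26, 1636--1650.

\hind {\sc Laurent, B. and Massart, P.} (2000) Adaptive estimation of a quadratic functional by model selection. {\it The Annals of Statistics} 28, 1302--1338.

\hind {\sc Lewis, R. and Reinsel, G.C.} (1985) Prediction of multivariate time series by autoregressive model fitting. {\it Journal of Multivariate Analysis} 16, 393--411.

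\hind {\sc McLeod, A.I. and Zhang, Y.} (2006) Partial autocorrelation parameterization for subset autoregression. {\it Journal of Time Series Analysis} 27, 599--612. Also arXiv:1611.01370.

\hind {\sc Mikusheva, A. and S\o lvsten, M.} (2023) Linear regression with weak exogeneity. arXiv:2308.08958.

\hind {\sc Nourdin, I. and Peccati, G.} (2012) {\it Normal Approximations with Malliavin Calculus}. Cambridge: Cambridge University Press.

\hind {\sc Nualart, D.} (2006) {\it The Malliavin Calculus and Related Topics}, 2nd Ed. Berlin: Springer.

\hind {\sc Pisier, G.} (1986) Probabilistic methods in the geometry of Banach spaces. {\it Lecture Notes in Mathematics} 1206, 167--241.

\hind {\sc Portnoy, S.} (1988) Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. {\it The Annals of Statistics} 16, 356--366.

\hind {\sc Shaman, P. and Stine, R.A.} (1988) The bias of autoregressive coefficient estimators. {\it Journal of the American Statistical Association} 83, 842--848.

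\hind {\sc Talagrand, M.} (1996) Transportation cost for Gaussian and other product measures. {\it Geometric and Functional Analysis} 6, 587--600.

\hind {\sc Warren, H.E.} (1968) Lower bounds for approximation by nonlinear manifolds. {\it Transactions of the American Mathematical Society} 133, 167--178.

\hind {\sc Wong, W.H. and Shen, X.} (1995) Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. {\it The Annals of Statistics} 23, 339--362.

\hind {\sc Zhang, Y. and Kileel, J.} (2023) Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.

\end{document}
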